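# The Price of Anti-Unwinding in Attitude Maneuver Control for Rigid Spacecraft

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much maneuver time is lost by requiring anti-unwinding, understood as monotone motion of the error rotation angle toward the nearer equilibrium. The maneuvers are rest-to-rest, the inertia is known and satisfies the triangle inequalities of a physical body, and the torque lies in a compact, convex, symmetric neighborhood of zero. First, the rotation angle of a torque-free body, measured from its initial attitude, is shown to increase strictly until a half-turn is completed. Consequently, when the torque set is the ellipsoid determined by the inertia, every time-optimal maneuver is anti-unwinding. A sliding mode law preserves such maneuvers under disturbances that lie in a fixed fraction of the torque set. Then, for torque sets that differ from this ellipsoid by a factor of at most $\mu$, anti-unwinding is shown to lengthen the minimum time by a factor of at most $\sqrt\mu$. The worst case has order exactly $\mu^{1/2}$ for every nonspherical inertia and exactly $\mu^{3/8}$ for a spherical inertia.

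**Index Terms**—Anti-unwinding, time-optimal control, lower bound, sliding mode control, rigid spacecraft.

## I. Introduction

A spacecraft attitude is represented by two opposite unit quaternions. A controller that stabilizes only one of them may command almost a full turn to correct a small error. This unwinding phenomenon and its topological origin were explained in [1]. In [2], Dong, Wu and Zhang adopted a strong form of anti-unwinding for rest-to-rest maneuvers: the error rotation angle must move monotonically toward the nearer equilibrium throughout the maneuver. They proposed a sliding mode law for this purpose, and a version for modified Rodrigues parameters followed in [3]. In both designs the sliding motion is an eigenaxis rotation, and no torque limit is imposed.

Time-optimal reorientation has been studied separately. In [4], eigenaxis rotations were shown not to be time-optimal in general. Optimality conditions and numerical solutions for other bodies and torque limits were given in [5], [6], and torque-free paths were used for optimal reorientation in, for example, [7]. Such paths are the geodesics of the kinetic energy metric. For axisymmetric bodies, their rotation angle has an elementary expression, and the shortest ones were determined in [8]. Jacobi fields for asymmetric bodies were computed in [9].

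These works leave open how fast a maneuver can be if it must keep the monotonicity of [2]. To our knowledge, it has not been shown that the optimal paths of an asymmetric body have this property, and no sharp estimate of its cost in time is available.

In this paper, that cost is determined up to constant factors. Let $\mu\ge1$ bound the mismatch between a convex symmetric torque set and the ellipsoid $u^{\mathrm T}J^{-1}u\le1$, where $J$ is the inertia matrix. Let $P_J(\mu)$ be the worst ratio of the least anti-unwinding time to the least unconstrained time for rest-to-rest maneuvers. For every $J$ that satisfies the triangle inequalities, the contributions are as follows.

1. There holds $P_J(\mu)\le\sqrt\mu$. In particular, anti-unwinding costs nothing when $\mu=1$. The main step is a monotonicity theorem for the torque-free asymmetric body. The bound fails for general positive definite matrices.
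2. If $J$ is not a multiple of the identity, then $P_J(\mu)\ge c_J\sqrt\mu$ for some $c_J>0$.
3. If $J$ is a multiple of the identity, then $\mu^{3/8}/13\le P_J(\mu)\le12\mu^{3/8}$.

The lower bounds concern trajectories, so they apply to controllers of any structure.

Section II states the problem. Section III proves the monotonicity theorem and gives the control law. Section IV establishes the two sharp exponents, and Section V contains examples.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\omega\|_J=(\omega^{\mathrm T}J\omega)^{1/2}$ and $\|u\|_*=(u^{\mathrm T}J^{-1}u)^{1/2}$. Vectors are identified with pure quaternions, $e_1,e_2,e_3$ is the standard basis, and $\otimes$ is the quaternion product. The Jacobi functions $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ have modulus $k\in[0,1]$, and $k'=\sqrt{1-k^2}$. We use $\operatorname{dn}>0$, $\operatorname{dn}\ge k'$ and $\operatorname{dn}\ge|\operatorname{cn}|$.

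## II. Problem Formulation

### A. Attitude Error Kinematics and Dynamics

Let $q=(q_0,x)\in S^3$ be the error quaternion relative to a fixed desired attitude, and let $\omega$ be the body angular velocity. The model is

$$\dot q_0=-\tfrac12x^{\mathrm T}\omega,\qquad \dot x=\tfrac12(q_0\omega+x\times\omega),\qquad J\dot\omega=-\omega\times J\omega+u+d,\tag{1}$$

where $u$ is the control torque and $d$ is the disturbance. The first two equations read $\dot q=\frac12q\otimes\omega$. The matrix $J$ is symmetric and positive definite. Except in Remark 3, its eigenvalues are assumed to satisfy

$$J_1\le J_2+J_3,\qquad J_2\le J_3+J_1,\qquad J_3\le J_1+J_2.\tag{2}$$

Every mass distribution satisfies (2). The inertia is called *spherical* if $J_1=J_2=J_3$.

### B. Torque Sets

A *torque set* $U\subset\mathbb R^3$ is compact and convex, satisfies $U=-U$, and contains $0$ in its interior. Let $E=\{u:\|u\|_*\le1\}$. Let $r$ be the largest and $R$ the smallest number such that

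$$rE\subset U\subset RE.$$

The *mismatch* of $U$ is $\mu(U)=R/r$.

A *maneuver* of duration $T$ is a solution of (1) with $d=0$, measurable $u(t)\in U$, $\omega(0)=\omega(T)=0$ and $q(T)=\pm1$. For $a>0$, the substitution

$$(q,\omega,u)(t)\ \mapsto\ \big(q(at),\,a\,\omega(at),\,a^2u(at)\big)\tag{3}$$

turns it into a maneuver of duration $T/a$ for the torque set $a^2U$.

### C. Unwinding Phenomenon

The rotation angle is $\theta=2\arccos q_0$. The requirement in [2] is that $\dot\theta\le0$ if $\theta(0)\le\pi$, and $\dot\theta\ge0$ if $\theta(0)>\pi$. Since $q$ and $-q$ describe the same motion, we state it as follows: a maneuver is *anti-unwinding* if $|q_0(t)|$ is nondecreasing.

### D. Control Objective

For an initial attitude $q\ne\pm1$, let $T_{\min}(q,U)$ be the infimum of the durations of all maneuvers. Let $T_{\rm au}(q,U)$ be the infimum over the anti-unwinding ones. The objective is to determine the *price of anti-unwinding*

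$$P_J(\mu)=\sup\left\{\frac{T_{\rm au}(q,U)}{T_{\min}(q,U)}:\ q\neq\pm1,\ \mu(U)\le\mu\right\},$$

and to carry out fast anti-unwinding maneuvers by feedback when $d\ne0$.

## III. Controller Design

We first establish two lemmas on torque-free motion, that is, on (1) with $u=d=0$.

Suppose that $\omega$ is not constant. By Jacobi's solution [10, §37], after rescaling and shifting time and choosing a right-handed principal frame, we have

$$\omega(t)=(c_1\operatorname{cn}t,\ c_2\operatorname{sn}t,\ c_3\operatorname{dn}t),\qquad c_1c_2c_3\ne0.\tag{4}$$

The case $k=0$ covers axisymmetric bodies, and $k=1$ covers the separatrices.

The first two Euler equations give $J_1c_1=(J_3-J_2)c_2c_3$ and $J_2c_2=(J_3-J_1)c_1c_3$. Multiplying them yields

$$J_1J_2=c_3^2\,\big[J_1J_2-J_3(J_1+J_2-J_3)\big].$$

Hence (2) implies

$$|c_3|\ge1.\tag{5}$$

The unit momentum vector is

$$n=\frac{J\omega}{\|J\omega\|}=(\alpha_1\operatorname{cn}t,\ \alpha_2\operatorname{sn}t,\ \alpha_3\operatorname{dn}t),\qquad\alpha_ic_i>0,$$

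and it satisfies $\dot n=n\times\omega$. The identity $\|n\|=1$ and the third component of this equation give

$$1-\alpha_2^2=k'^2\alpha_3^2,\qquad \alpha_1c_2-\alpha_2c_1=-k^2\alpha_3.\tag{6}$$

Let $Q(t)\in S^3$ solve $\dot Q=\frac12Q\otimes\omega$. Following a device used for other geodesic problems [11], we describe an arc by its midpoint $\tau$ and its half-length $v$. The rotation performed along the arc is

$$p(\tau,v)=(p_0,y)=Q(\tau-v)^{-1}\otimes Q(\tau+v).$$

**Lemma 1.** Let $f(v)=p_0(0,v)$ and $D=1-k^2\operatorname{sn}^2\tau\operatorname{sn}^2v$. Then $p_0(\tau,v)=f(v)/\sqrt D$.

*Proof.* Let the subscripts $\pm$ denote values at $\tau\pm v$. Differentiation gives

$$\partial_\tau p=\tfrac12(p\otimes\omega_+-\omega_-\otimes p),\qquad \partial_vp=\tfrac12(p\otimes\omega_++\omega_-\otimes p).\tag{7}$$

Since $Q\otimes n\otimes Q^{-1}$ is constant, there holds $p\otimes n_+=n_-\otimes p$. With $\Sigma=n_++n_-$, the vector part of this relation is

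$$p_0\,(n_+-n_-)=\Sigma\times y.\tag{8}$$

Write $S,C,N$ for $\operatorname{sn}\tau,\operatorname{cn}\tau,\operatorname{dn}\tau$. The addition formulas give $\Sigma_3=2\alpha_3N\operatorname{dn}v/D\ne0$ and

$$n_+-n_-=\frac{2\operatorname{sn}v}{D}\big(-\alpha_1SN\operatorname{dn}v,\ \ \alpha_2CN,\ \ -\alpha_3k^2SC\operatorname{cn}v\big).$$

The same expression with $c_i$ in place of $\alpha_i$ equals $\omega_+-\omega_-$. Define

$$z=-\frac{\operatorname{sn}v}{\alpha_3}\left(\frac{c_2C}{\operatorname{dn}v},\ c_1S,\ 0\right).$$

The vectors $z\times\Sigma$ and $\omega_+-\omega_-$ have the same first two components. Both are orthogonal to $\Sigma$, the second by conservation of energy and the symmetry of $J$. Since $\Sigma_3\ne0$, they are equal. By (8) and (6),

$$y^{\mathrm T}(\omega_+-\omega_-)=z^{\mathrm T}(\Sigma\times y)=p_0\,z^{\mathrm T}(n_+-n_-)=-\frac{2k^2SCN\operatorname{sn}^2v}{D}\,p_0=\frac{\partial_\tau D}{D}\,p_0.$$

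By (7), the left side equals $-2\partial_\tau p_0$. Thus $p_0\sqrt D$ does not depend on $\tau$, and $D=1$ at $\tau=0$. ∎

**Lemma 2.** The function $f$ has a first positive zero $v_*$. For $0<v<v_*$, there hold $\operatorname{sn}v>0$ and $f'(v)/f(v)\le-\operatorname{sn}v$.

*Proof.* Set $\tau=0$, and evaluate $n$ and $\omega$ at $v$. Then $\omega_\pm=(\omega_1,\pm\omega_2,\omega_3)$. The second relation in (7) gives $y_2\equiv0$ and $f'=-(y_1\omega_1+y_3\omega_3)$. The second component of (8) is $n_3y_1-n_1y_3=n_2f$. Put

$$h=n_1y_1+n_3y_3,\qquad w=n_1^2+n_3^2=1-n_2^2>0,\qquad A=n_1\omega_1+n_3\omega_3.$$

Solving for $y$ gives $y_1=(hn_1+fn_2n_3)/w$ and $y_3=(hn_3-fn_1n_2)/w$. Using $\|p\|=1$ and $n_2'=n_3\omega_1-n_1\omega_3$, we obtain

$$f^2+h^2=w,\qquad f'=\frac{w'}{2w}f-\frac Aw\,h.$$

Write $f=\sqrt w\cos\Psi$ and $h=\sqrt w\sin\Psi$ with $\Psi(0)=0$. The last equation becomes $h\,(\Psi'-A/w)=0$. The function $h$ is analytic and $h'(0)=A(0)>0$, so its zeros are isolated. Therefore

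$$\Psi'=A/w\ \ge\ \min(c_1/\alpha_1,\ c_3/\alpha_3)>0.$$

Thus $v_*$ exists and is determined by $\Psi(v_*)=\pi/2$.

Next, we compare $f$ with $\operatorname{cn}$. By (6), $w=\operatorname{cn}^2v+k'^2\alpha_3^2\operatorname{sn}^2v$. Hence we may write

$$\operatorname{cn}v=\sqrt w\cos\Phi,\qquad k'|\alpha_3|\operatorname{sn}v=\sqrt w\sin\Phi,\qquad\Phi(0)=0,$$

and differentiation gives $\Phi'=k'|\alpha_3|\operatorname{dn}v/w$. It follows from (5) that

$$A\ge\alpha_3c_3\operatorname{dn}^2v\ge k'|\alpha_3|\operatorname{dn}v.$$

So $0\le\Phi'\le\Psi'$ and $0\le\Phi\le\Psi<\pi/2$ on $[0,v_*)$. In particular, $\operatorname{cn}v>0$ there, and hence $\operatorname{sn}v>0$ on $(0,v_*)$. Finally,

$$\frac{f'}f=\frac{w'}{2w}-\Psi'\tan\Psi\le\frac{w'}{2w}-\Phi'\tan\Phi=-\frac{\operatorname{sn}v\operatorname{dn}v}{\operatorname{cn}v}\le-\operatorname{sn}v.\qquad∎$$

### A. Reference Maneuver

The *length* of an attitude path is $\int\|\omega\|_J\,dt$. This defines a left-invariant Riemannian metric on $S^3$ whose geodesics are the torque-free motions [12, Appendix 2]. Let $\rho(q)$ be the distance from $q$ to the set $\{1,-1\}$. By compactness, it is attained by a geodesic.

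**Theorem 3.** Under (2), the following conclusions hold.

(i) Every torque-free motion with $q(0)=1$ and $\omega\ne0$ reaches $q_0=0$ at a first time $t_*<\infty$, and $\dot q_0<0$ on $(0,t_*)$.

(ii) Along every shortest path from an attitude to $\{1,-1\}$, the quantity $|q_0|$ increases strictly with arc length.

*Proof.* If $\omega$ is constant, then $q_0=\cos(\|\omega\|t/2)$ and (i) is clear. Otherwise, after the rescaling in (4), we have $q(t)=p(\tau,v)$ with $v=t/2$ and $\tau=t_0+t/2$ for some $t_0$. By Lemma 1, the first zero of $q_0$ is $t_*=2v_*$. For $0<t<t_*$, the addition formula for $\operatorname{sn}$ and Lemma 2 give

$$\begin{aligned}\frac{2\dot q_0}{q_0}&=\frac{f'}{f}-\frac{\partial_\tau D+\partial_vD}{2D}\\&=\frac{f'}f+k^2\operatorname{sn}v\operatorname{sn}\tau\operatorname{sn}(\tau+v)\\&\le-\operatorname{sn}v\,\big[1-k^2\operatorname{sn}\tau\operatorname{sn}(\tau+v)\big].\end{aligned}$$

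The bracket is positive, because either $k<1$ or $\operatorname{sn}=\tanh$. This proves (i).

For (ii), we use the half-turn symmetry that appears in [8] for axisymmetric bodies. Reverse the path and change its sign if necessary. We obtain a unit-speed geodesic $\gamma:[0,\rho]\to S^3$ with $\gamma(0)=1$ and $\rho=\rho(\gamma(\rho))$.

Suppose that its scalar part vanishes at some $a<\rho$. Then $\gamma(a)\otimes\gamma(a)=-1$. The path

$$l\mapsto\gamma(a)\otimes\gamma(a-l),\qquad0\le l\le a,$$

therefore runs from $-1$ to $\gamma(a)$ at unit speed. Followed by $\gamma|_{[a,\rho]}$, it forms a path of length $\rho$ from $-1$ to $\gamma(\rho)$. This path is minimizing, so it is a smooth geodesic. It agrees with $\gamma$ on $[a,\rho]$ and hence everywhere, which contradicts $\gamma(0)=1$.

Thus $\rho\le t_*$, and (ii) follows from (i). ∎

**Theorem 4.** Under (2), for every torque set and every $q\ne\pm1$,

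$$2\sqrt{\rho(q)/R}\ \le\ T_{\min}(q,U)\ \le\ T_{\rm au}(q,U)\ \le\ 2\sqrt{\rho(q)/r}.\tag{9}$$

Hence $P_J(\mu)\le\sqrt\mu$. If $\mu(U)=1$, then time-optimal maneuvers exist, and all of them are anti-unwinding.

*Proof.* Along a maneuver, $\frac{d}{dt}\frac12\|\omega\|_J^2=\omega^{\mathrm T}u$ and $|\omega^{\mathrm T}u|\le R\|\omega\|_J$. Therefore $\|\omega(t)\|_J\le R\min(t,T-t)$, and the length $L$ of the maneuver satisfies

$$\rho(q)\le L\le RT^2/4.\tag{10}$$

This proves the first inequality in (9). The second holds by definition.

Let $\gamma(l)$ be a unit-speed shortest path from $q$ to $\{1,-1\}$, with body velocity $\Omega(l)$. Move along it from rest with $\ddot l=r$ on the first half and $\ddot l=-r$ on the second half. The duration is $2\sqrt{\rho(q)/r}$. Since $\omega=\dot l\,\Omega$ and $J\Omega'+\Omega\times J\Omega=0$, the required torque is

$$u=\ddot l\,J\Omega\in rE\subset U.$$

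By Theorem 3(ii), this maneuver is anti-unwinding. This proves the third inequality.

If $r=R$, the maneuver just constructed is time-optimal. Every time-optimal maneuver then has $L=\rho(q)$ by (10), so Theorem 3(ii) applies to it. ∎

### B. Switching Surface and Control Law

Assume that the disturbance is measurable and satisfies $d(t)\in\eta U$ for a known $\eta\in[0,1)$. Take an anti-unwinding maneuver of duration $T$ from the initial attitude, such as the one in Theorem 4. Slow it down by (3) with $a=\sqrt{1-\eta}$, and extend it by rest. Denote the result by $(q_{\rm r},\omega_{\rm r},u_{\rm r})$, so that $u_{\rm r}(t)\in(1-\eta)U$.

We center the switching function of [2] on this reference. With $\tilde q=(\tilde q_0,\tilde x)=q_{\rm r}^{-1}\otimes q$ and any $\lambda>0$, the control law is

$$s=\omega-\omega_{\rm r}+\lambda\sinh(\tilde q_0)\,\tilde x,\qquad u\in\arg\min_{u'\in U}s^{\mathrm T}u'.\tag{11}$$

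For $U=RE$ and $s\ne0$, this is the unit vector law $u=-RJs/\|s\|_J$. The closed loop is understood as a differential inclusion. As in integral sliding mode control [13], the state starts on the surface $s=0$.

### C. Convergence Analysis

**Theorem 5.** Let $q(0)=q_{\rm r}(0)$ and $\omega(0)=0$.

(i) For every measurable $d(t)\in\eta U$, the closed loop (1), (11) has the unique solution $(q,\omega)=(q_{\rm r},\omega_{\rm r})$. It is anti-unwinding and rests at the target from time $T/\sqrt{1-\eta}$ on.

(ii) Under the disturbance $d=-\eta u$, no control with values in $U$ brings the spacecraft to rest at the target before time $T_{\min}/\sqrt{1-\eta}$. No anti-unwinding control does so before time $T_{\rm au}/\sqrt{1-\eta}$.

*Proof.* On the reference, $s=0$ and (11) allows every torque in $U$. Since $u_{\rm r}-d\in U$, the reference is a solution.

For an arbitrary solution, choose the Lyapunov function

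$$W=s^{\mathrm T}Js+\|\tilde q-1\|^2.$$

On a bounded time interval, $\omega-\omega_{\rm r}=O(\sqrt W)$ and

$$2\dot{\tilde q}=\tilde q\otimes(\omega-\omega_{\rm r})+(\tilde q-1)\otimes\omega_{\rm r}-\omega_{\rm r}\otimes(\tilde q-1)=O(\sqrt W).$$

Hence $J\dot s=u+d-u_{\rm r}+O(\sqrt W)$. With $H=\max_{u'\in U}s^{\mathrm T}u'$, the symmetry of $U$ gives

$$s^{\mathrm T}(u+d-u_{\rm r})\le-H+\eta H+(1-\eta)H=0.$$

Thus $\dot W\le CW$ almost everywhere, for some constant $C$. Since $W(0)=0$, Gronwall's inequality gives $W\equiv0$. This proves (i).

If $d=-\eta u$, the total torque lies in $(1-\eta)U$, and (ii) follows from (3). ∎

*Remark 1.* If the disturbance may oppose the applied torque, the best guaranteed times with and without anti-unwinding are both multiplied by $(1-\eta)^{-1/2}$. The price is therefore unchanged. For $U=RE$, the law (11) with the reference of Theorem 4 attains $2\sqrt{\rho(q)/((1-\eta)R)}$. No controller can guarantee less, even if it is allowed to unwind. These statements assume exact state information and ideal switching.

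## IV. Sharpness of the Price

### A. Nonspherical Inertia

The construction uses one strong torque about a non-principal axis. Such a torque can control the body globally [14], but a single input meets a local obstruction of the kind studied in [15]. We make this obstruction quantitative. The following controllability theorem is needed.

**Lemma 6** ([16]; see also [14]). Consider the analytic system $\dot z=F(z)+\nu G(z)$, $|\nu|\le1$, on a connected manifold. Suppose that the Poisson stable points of $F$ are dense, and that the Lie algebra generated by $F$ and $G$ spans every tangent space. Then any state can be steered to any other in finite time.

**Theorem 7.** If $J$ satisfies (2) and is not spherical, then there is $c_J>0$ such that

$$c_J\sqrt\mu\le P_J(\mu)\le\sqrt\mu\qquad\text{for all }\mu\ge1.$$

*Proof.* Only the lower bound remains. Use principal axes with $J_1\ne J_3$, and put $a_i=1/J_i$ and $M=J\omega$. Then $\dot M=B(M,M)+u$, where $B$ is the symmetric bilinear map with

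$$B(M,M)=\big((a_3-a_2)M_2M_3,\ (a_1-a_3)M_1M_3,\ (a_2-a_1)M_1M_2\big).$$

Choose $b=(b_1,0,b_3)$ such that

$$\|b\|_*=1,\qquad b_1b_3\ne0,\qquad(a_2-a_1)b_1^2\ne(a_3-a_2)b_3^2.$$

This is possible because $a_1\ne a_3$. Let $\varepsilon=1/\mu$, and let $U$ be the convex hull of $\{b,-b\}\cup\varepsilon E$. Then $\mu(U)\le\mu$.

First, we bound $T_{\min}$ using only the torques $\nu b$. On $S^3\times\mathbb R^3$, let

$$F=\big(\tfrac12q\otimes J^{-1}M,\ B(M,M)\big),\qquad G_z=(0,z).$$

The flow of $F$ preserves volume and the compact sublevel sets of the energy. By the Poincaré recurrence theorem, its Poisson stable points are dense.

Moreover, $[G_z,[G_{z'},F]]=2G_{B(z,z')}$. The vector $\xi=B(b,b)$ is a nonzero multiple of $e_2$, and

$$2B(b,e_2)=\big((a_3-a_2)b_3,\ 0,\ (a_2-a_1)b_1\big)$$

is linearly independent of $b$. So the Lie algebra generated by $F$ and $G_b$ contains every $G_z$. It then contains every $[G_z,F]$, whose attitude component is $\frac12q\otimes J^{-1}z$. Lemma 6 applies and gives

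$$T_{\min}(q,U)\le T_b(q)<\infty,\tag{12}$$

where $T_b(q)$ does not depend on $\mu$.

Next, we bound $T_{\rm au}$. Let $\Pi$ be the orthogonal projection onto $b^\perp$, and define

$$V=M^{\mathrm T}X,\qquad X=\xi+K\,\Pi Jx,$$

with a constant $K>0$. Note that $X\perp b$. Along a maneuver,

$$\dot V=\Big[X^{\mathrm T}B(M,M)+\tfrac K2(\Pi M)^{\mathrm T}J(q_0\omega+x\times\omega)\Big]+X^{\mathrm T}u.$$

The bracket is a quadratic form in $M$ whose coefficients depend continuously on $q$. At $q=1$, it equals

$$\xi^{\mathrm T}B(M,M)+\tfrac K2\|\Pi M\|^2.$$

On the unit sphere, the first term is positive near $\pm b/\|b\|$, and $\|\Pi M\|$ is bounded away from zero elsewhere. Hence the form is positive definite for some fixed large $K$.

By continuity, there are $\theta_1\in(0,\pi)$ and $c>0$ such that the bracket is at least $c\|\omega\|^2$ whenever $\theta\le\theta_1$. Since $X\perp b$, we also have $|X^{\mathrm T}u|\le C\varepsilon$ for $u\in U$. The constants $\theta_1,c,C$ depend only on $J$ and $b$.

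Fix an initial attitude $q$ with rotation angle $\theta_1$. An anti-unwinding maneuver from $q$ stays in the region $\theta\le\theta_1$, and $V$ vanishes at both ends. Integration gives $c\int_0^T\|\omega\|^2dt\le C\varepsilon T$. Since $|\dot\theta|\le\|\omega\|$,

$$\theta_1^2\le T\int_0^T\|\omega\|^2dt\le\frac Cc\,\varepsilon T^2.$$

Thus $T_{\rm au}(q,U)\ge\theta_1\sqrt{c\mu/C}$. Together with (12), this completes the proof. ∎

### B. Spherical Inertia

For a spherical inertia, the gyroscopic term vanishes and the exponent is smaller. After scaling the torque, we may take $J=I$, so that $\dot\omega=u$. A rest-to-rest rotation through an angle $\phi$ about a fixed axis, with available torque $\beta$ along that axis, then takes time $2\sqrt{\phi/\beta}$.

**Lemma 8.** Let $J=I$, and suppose that $U$ contains the disc of radius $\delta$ centered at $0$ in the $e_1e_2$-plane. If $m=\|x(0)\|>0$, then $T_{\rm au}\le14/\sqrt{\delta m}$.

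*Proof.* We first bring $x_3$ to zero while keeping $q_0$ fixed. Put $\zeta=x_1+ix_2$ and consider the curve

$$x_3=m\tanh(m\sigma),\qquad\zeta=m\operatorname{sech}(m\sigma)\,e^{i(q_0\sigma+\varphi)}.$$

It satisfies $d\zeta/d\sigma=(iq_0-x_3)\zeta$ and $dx_3/d\sigma=|\zeta|^2$. Hence, for any function $\sigma(t)$, it solves the kinematics in (1) with

$$\omega_1+i\omega_2=2i\dot\sigma\zeta,\qquad\omega_3=0.$$

For a suitable $\varphi$, the initial attitude corresponds to some $\sigma_0\in[-\infty,\infty]$.

Introduce the parameter $\ell=\int_0^\sigma|\zeta|^{1/2}d\sigma$. Since $\operatorname{sech}t\le2e^{-|t|}$, its initial value satisfies $|\ell_0|\le\sqrt{8/m}$. Now $\omega_1+i\omega_2=2i\dot\ell\,\zeta|\zeta|^{-1/2}$, and

$$\left|\frac{d}{d\ell}\big(\zeta|\zeta|^{-1/2}\big)\right|=\left|iq_0-\frac{x_3}2\right|\le1.$$

Therefore $\|\dot\omega\|\le2\sqrt m\,|\ddot\ell|+2\dot\ell^2$.

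Move $\ell$ from rest at $\ell_0$ to rest at $0$ in time $T_1$, with $|\ddot\ell|=4|\ell_0|/T_1^2$. Then $\dot\ell^2\le4\ell_0^2/T_1^2$, and

$$\|\dot\omega\|\le\frac{8\sqrt8+64/m}{T_1^2}\le\frac{87}{mT_1^2}.$$

So $T_1=10/\sqrt{\delta m}$ is admissible. If $\sigma_0=\pm\infty$, the construction is valid for $t>0$. It extends to $t=0$ because $\zeta\to0$, $\omega\to0$ and $\dot\omega$ is bounded.

The Euler axis now lies in the $e_1e_2$-plane. An eigenaxis rotation to the nearer equilibrium takes at most $2\sqrt{\pi/\delta}\le4/\sqrt{\delta m}$. In both phases, $|q_0|$ is nondecreasing. ∎

**Theorem 9.** If $J$ is spherical, then

$$\tfrac1{13}\,\mu^{3/8}\le P_J(\mu)\le12\,\mu^{3/8}\qquad\text{for all }\mu\ge1.$$

*Proof.* (a) *Upper bound.* Suppose first that $U$ is an ellipsoid. After a rotation of the frame and a scaling (3), its semi-axes are $1\ge\delta\ge\varepsilon$ along $e_1,e_2,e_3$.

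Along any maneuver of duration $T$, we have $\|\omega\|\le T$, $\|(\omega_2,\omega_3)\|\le\delta T$ and $|\omega_3|\le\varepsilon T$. By (1),

$$\|\dot x\|\le\tfrac12\|\omega\|,\qquad\Big|\tfrac d{dt}\|(x_2,x_3)\|\Big|\le\tfrac12\|(\omega_2,\omega_3)\|,$$

and

$$2\dot x_3=q_0\omega_3+x_1\omega_2-x_2\omega_1.\tag{13}$$

Since $x(T)=0$, it follows that, throughout the maneuver,

$$|x_1|\le\tfrac12T^2,\qquad|x_2|\le\tfrac12\delta T^2,\qquad|x_3|\le\tfrac12(\varepsilon T^2+\delta T^4).\tag{14}$$

Now evaluate $x$ at $t=0$, and put $z=|x_3|$. The eigenaxis rotation to the nearer equilibrium is anti-unwinding, and its angle is at most $\pi\|x\|$. Hence

$$T_{\rm au}^2\le4\pi\left(|x_1|+\frac{|x_2|}\delta+\frac z\varepsilon\right)\le4\pi\left(T^2+\frac z\varepsilon\right).$$

If $z\le\varepsilon T^2$, this gives $T_{\rm au}\le\sqrt{8\pi}\,T$.

If $z>\varepsilon T^2$, it gives $T_{\rm au}\le\sqrt{8\pi z/\varepsilon}$, and (14) gives $z\le\delta T^4$. Lemma 8 also gives $T_{\rm au}\le14/\sqrt{\delta z}$. Taking a weighted geometric mean of the two bounds, we obtain

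$$T_{\rm au}\le\Big(\frac{8\pi z}{\varepsilon}\Big)^{3/8}\Big(\frac{196}{\delta z}\Big)^{1/8}\le7\,\varepsilon^{-3/8}\delta^{-1/8}z^{1/4}\le7\,\varepsilon^{-3/8}T.$$

Since the maneuver was arbitrary, $T_{\rm au}\le7\varepsilon^{-3/8}T_{\min}$.

For a general torque set, John's theorem [17] provides a centered ellipsoid $U'$ with $U'\subset U\subset\sqrt3\,U'$. Its axis ratio is at most $\sqrt3\mu$. By (3), $T_{\min}(q,U')\le3^{1/4}T_{\min}(q,U)$. Thus

$$P_J(\mu)\le7\cdot3^{1/4}(\sqrt3\mu)^{3/8}\le12\mu^{3/8}.$$

(b) *Lower bound.* Since $P_J\ge1$, we may assume $\mu\ge4$. Put $m=\mu^{-1/2}\le\frac12$, and let $U$ be the ellipsoid with semi-axes $1,1,m^2$. Take the initial attitude $q=\exp(\psi e_3)$ with $\psi=\arcsin m$.

A fast maneuver is obtained by composing rotations about strong axes, as is customary for spacecraft with two torques [18]. Let $a=\arctan\sqrt{\tan\psi}$, so that $a^2\le2m/\sqrt3$. We have

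$$\exp(ae_1)\otimes\exp(ae_2)=\cos^2a+\sin a\cos a\,(e_1+e_2)+\sin^2a\;e_3.$$

Hence $g=q^{-1}\otimes\exp(ae_1)\otimes\exp(ae_2)$ has no $e_3$-component, and $g_0\ge\cos^2a\ge\cos2a$. The identity

$$q\otimes g\otimes\exp(-ae_2)\otimes\exp(-ae_1)=1$$

describes three rotations about axes in the $e_1e_2$-plane, through angles of at most $4a$, $2a$ and $2a$. Therefore

$$T_{\min}\le(4+4\sqrt2)\sqrt a\le11\,m^{1/4}.\tag{15}$$

Along an anti-unwinding maneuver, $\|x\|\le m$ and $q_0\ge\frac12$. Integrating

$$\frac d{dt}(x^{\mathrm T}\omega)=\tfrac12q_0\|\omega\|^2+x^{\mathrm T}u$$

gives $\int_0^T\|\omega\|^2dt\le4mT$, and so $\int_0^T\|\omega\|dt\le2\sqrt m\,T$. In addition, $\int_0^T|\omega_3|dt\le m^2T^2/4$. Since $x_3$ moves from $m$ to $0$, (13) yields

$$m\le\tfrac18m^2T^2+m^{3/2}T.$$

With $Y=\sqrt m\,T$, this reads $1\le Y^2/8+Y$, so $Y\ge7/8$. By (15),

$$\frac{T_{\rm au}}{T_{\min}}\ge\frac7{88}\,m^{-3/4}\ge\frac1{13}\,\mu^{3/8}.\qquad∎$$

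*Remark 2.* The lower bounds in Theorems 7 and 9 use only $\theta(t)\le\theta(0)$. They therefore hold for every maneuver whose error never exceeds its initial value. They are not claimed for the weaker requirement of merely not crossing $\theta=\pi$.

*Remark 3.* Condition (2) cannot be omitted from Theorem 4. Take $J=\operatorname{diag}(1,1,m^{-2})$ with $m\le\frac12$, let $U=E$, and use the initial attitude of part (b). The three rotations there are about principal axes with unit moment, so (15) still holds. Along an anti-unwinding maneuver, (13) gives $|\dot x_3|\le m\|\omega\|_J$. Its length is thus at least $1$, and (10) gives $T_{\rm au}\ge2$. The ratio $T_{\rm au}/T_{\min}$ is unbounded as $m\to0$, although $\mu(U)=1$.

## V. Examples

On the switching surface of [2], $\omega$ is parallel to $x$, so the sliding motion is an eigenaxis rotation. The first example evaluates the price for the spacecraft of [2]. The other two show how much time can be saved over eigenaxis maneuvers without giving up anti-unwinding.

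### A. The Spacecraft of [2]

The inertia matrix used there is

$$J=\begin{bmatrix}20&0&0.9\\0&17&0\\0.9&0&15\end{bmatrix}\mathrm{kg\cdot m^2},$$

with eigenvalues $17$ and $17.5\pm\sqrt{7.06}$. For any Euclidean bound $\|u\|\le\bar u$, the mismatch is $(J_{\max}/J_{\min})^{1/2}<1.166$. By Theorem 4, anti-unwinding lengthens the minimum time by less than $8\%$ from every initial attitude.

### B. A Slender Spacecraft

Let $J=\operatorname{diag}(\iota,1,1)$ with $0<\iota\le1$, and let $U=E$. Take an initial error of angle $\theta<\pi$ about the axis $(\cos\alpha,\sin\alpha,0)$, where $0<\alpha<\pi/2$.

An eigenaxis maneuver has length at least $\theta\sin\alpha$. The same error can be removed by a tilt of at most $2\alpha$ and a spin about $e_1$ of at most $\pi$, so $\rho\le2\alpha+\pi\sqrt\iota$. By (9) and (10), every eigenaxis maneuver is slower than the anti-unwinding maneuver of Theorem 4 by a factor of at least

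$$\left(\frac{\theta\sin\alpha}{2\alpha+\pi\sqrt\iota}\right)^{1/2}.$$

This tends to $\sqrt{\pi/2}\approx1.25$ as first $\iota\to0$, and then $\alpha\to0$ and $\theta\to\pi$.

### C. A Spacecraft With One Weak Axis

Let $J=I$, and let $U$ be the ellipsoid with semi-axes $1,1,1/\mu$. For an error of $60^\circ$ about the weak axis, every eigenaxis maneuver takes at least $2\sqrt{\pi\mu/3}$. The anti-unwinding maneuver of Lemma 8 takes less than $20$, whatever the value of $\mu$.

## VI. Conclusion

In this paper, the worst-case time cost of a monotone rotation angle has been determined, up to constant factors, for rest-to-rest maneuvers of a physical rigid body with known inertia and a convex symmetric torque set. Every shortest path of the kinetic energy metric is anti-unwinding, so the cost vanishes when the torque set matches the inertia. With mismatch at most $\mu$, the loss is at most a factor $\sqrt\mu$. Its worst case has order $\mu^{1/2}$ for every nonspherical inertia and $\mu^{3/8}$ for a spherical one. A sliding mode law carries these maneuvers over to disturbances that lie in a fixed fraction of the torque set.
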